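# A Sharp and Robust Sample Path Criterion for Integral Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral Gaussian process (IGP) is obtained by applying the $p$-th power of the integral operator of a kernel $\kappa$ to a noise. Tan and Mukherjee proved that its sample paths lie in the reproducing kernel Hilbert space (RKHS) of $\kappa$ when the power kernel $\kappa_{2p-1}$ is of trace class. For white noise, and for many non-Gaussian noises, we show that this condition is equivalent to a seemingly much weaker property: some random element of the RKHS agrees with the process at each point with probability bounded away from zero. Moreover, almost surely no function in the RKHS agrees with the path on a set of positive measure on which the diagonal of $\kappa_{2p-1}$ is infinite. Both facts follow from a lower bound for kernel ridge regression on a path-dependent subset, whose cubic dependence on the probability of retaining a point is optimal. We also characterize the Gaussian processes whose paths can agree on sets of positive measure with members of some fixed RKHS. Brownian motion is not among them.

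## 1 Introduction

Gaussian process (GP) priors and kernel methods are built from the same kernels but live on different function spaces. If the RKHS $\mathcal H_\kappa$ is infinite dimensional, a GP with covariance $\kappa$ has its paths outside $\mathcal H_\kappa$ almost surely (Kallianpur, 1970). Pillai et al. (2007) obtained priors on $\mathcal H_\kappa$ by smoothing a random input $\nu$ with the integral operator $\mathscr K$ of $\kappa$. Tan and Mukherjee (2018) used its powers instead:
$$
f=\mathscr K^p\nu=\sum_i\lambda_i^p\varphi_i e_i,\qquad \varphi_i=\int_{\mathcal X}\nu e_i\,d\mu, \tag{1}
$$
where $(\lambda_i,e_i)$ are the eigenpairs of $\mathscr K$. Their main theorem states that $f\in\mathcal H_\kappa$ almost surely if $\sum_i\lambda_i^{2p-1}<\infty$.

Membership of a whole Gaussian path in a given RKHS is well understood. It holds exactly when the RKHS of the covariance embeds into that space by a Hilbert–Schmidt map, a condition called nuclear dominance (Driscoll, 1973; Lukić and Beder, 2001). This criterion has been applied to powers of kernels (Kanagawa et al., 2018; Steinwart, 2019) and to scaled kernels (Karvonen, 2023), and extended to Banach spaces (Karvonen and Sørensen, 2026). Steinwart (2024) showed that for some processes, including Brownian motion, no RKHS contains the paths.

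When these criteria fail, a path might still equal an RKHS function on most of the domain. Applying the criteria to subsets does not exclude this, because the set of agreement may depend on the path. The phenomenon does occur: we construct a GP that violates nuclear dominance on every fixed set of positive measure, although its paths enter the RKHS after a change on an arbitrarily small set.

Questions of this type come from the theory of modifications of functions (Olevskii, 1985). Hruščev, Kahane and Katznelson (1981) treated Brownian motion and absolutely convergent Fourier series. Angel et al. (2018) found sharp dimension bounds for the sets on which fractional Brownian motion has improved Hölder or variation regularity. Those results concern particular processes and function classes on the line. We treat arbitrary kernels and make four contributions.

1. We prove that the trace class condition is necessary even for partial agreement with $\mathcal H_\kappa$, and that agreement can occur only where $\kappa_{2p-1}(x,x)<\infty$ (Theorem 1). Nothing is assumed about the eigenfunctions, and the noise need not be Gaussian.

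2. We bound the norm needed for partial agreement. For white noise, every random $h\in\mathcal H_\kappa$ satisfies
$$
\mathbb E\|h\|_{\mathcal H_\kappa}^2\ge \mathrm e^{-3}\int_{\mathcal X}P\big(f(x)=h(x)\big)^3\,\kappa_{2p-1}(x,x)\,d\mu(x),
$$
and the exponent $3$ is optimal (Theorem 2 and Proposition 2).

3. We strengthen the classical zero-one law and Steinwart's nonexistence theorem from whole paths to path-dependent sets of positive measure. For the latter we obtain a necessary and sufficient condition (Theorem 3).

4. We give the counterexample described above, which shows that the general nuclear dominance criterion has no such strengthening (Theorem 4).

### 1.1 Outline of the Paper

Section 2 states the results and gives examples. Section 3 contains the background and the main proofs. Section 4 proves sharpness and constructs the counterexample. Section 5 concludes.

### 1.2 Notation

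Throughout, $(\mathcal X,\mathcal B,\mu)$ is a finite measure space and $(\Omega,\mathcal F,P)$ is a complete probability space. A *kernel* is a function $k(x,z)=\langle\phi(x),\phi(z)\rangle_{\ell^2}$ with $\phi:\mathcal X\to\ell^2$ measurable. Thus every RKHS in this paper is separable and consists of measurable functions. Continuous kernels on separable metric spaces are included. A kernel is of *trace class* if $\int k(x,x)\,d\mu<\infty$.

Processes are jointly measurable. A *random set* is a set $A\in\mathcal B\otimes\mathcal F$, identified with its sections in $\mathcal X$. Unmarked inner products and norms of functions are those of $\mathcal L^2(\mu)$, and $|\cdot|$ is the Euclidean norm or the cardinality. For $\mathbf x\in\mathcal X^n$, we write $k(\mathbf x,\mathbf x)$ for the Gram matrix and $u(\mathbf x)$ for the vector of values of $u$. Finally, $[n]=\{1,\dots,n\}$ and $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$.

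## 2 Partial Agreement for Integral Gaussian Processes

Let $p\ge1/2$. Let $\kappa$ be a trace class kernel with finitely or infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $e_i\in\mathcal H_\kappa$. Its powers are
$$
\kappa_\theta(x,z)=\sum_i\lambda_i^\theta e_i(x)e_i(z).
$$
For $0\le\theta<1$ we use only the diagonal, which takes values in $[0,\infty]$. We call $\kappa_\theta$ trace class if $\sum_i\lambda_i^\theta<\infty$. The noise is specified by its coefficients $\varphi_i$.

**Condition 1.** There is $b<\infty$ such that $\mathbb E(\sum_i a_i\varphi_i)^2\le b^2\sum_i a_i^2$ for all finitely supported $a$.

Under this condition $\varphi(a)=\sum_i a_i\varphi_i$ converges in quadratic mean for every $a\in\ell^2$. The series (1) then defines $f(x)$ for each $x$, and we call $f$ the IGP whether or not it is Gaussian. Condition 1 covers the inputs of Tan and Mukherjee (2018), for which $\mathbb E\|\nu\|^2<\infty$. It also covers *white noise*, for which the $\varphi_i$ are independent standard normal variables.

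The sufficiency direction is classical in substance (Lukić and Beder, 2001; Steinwart, 2019).

**Proposition 1.** *Assume Condition 1. If $\sum_i\lambda_i^{2p-1}\mathbb E\varphi_i^2<\infty$, then $f$ has a version with paths in $\mathcal H_\kappa$. This is the case if $\kappa_{2p-1}$ is of trace class. It is also the case, for every $p\ge1/2$, if $\mathbb E\|\nu\|^2<\infty$.*

For square integrable inputs the trace class hypothesis can therefore be dropped. It matters for noise that excites every direction, in the following sense.

**Condition 2.** There is $L<\infty$ such that, for every $d$ and all orthonormal $v_1,\dots,v_d\in\ell^2$, the vector $(\varphi(v_1),\dots,\varphi(v_d))$ has a density bounded by $L^d$.

Density bounds pass to weak limits, so it suffices to check finitely supported $v_j$. Gaussian noise with covariance at least $\sigma^2I$ satisfies the condition with $L=(2\pi\sigma^2)^{-1/2}$. It also holds for independent coefficients with uniformly bounded densities (Rudelson and Vershynin, 2015) and for isotropic log-concave noise (Klartag and Lehec, 2025).

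Some assumption of this kind is needed. If the $\varphi_i$ are independent, centered, of unit variance and nonzero with probability $2^{-i}$, then (1) is almost surely a finite sum.

### 2.1 Characterizing the Sample Paths

**Theorem 1.** *Under Conditions 1 and 2, the following are equivalent.*

1. *The kernel $\kappa_{2p-1}$ is of trace class.*
2. *The IGP $f$ has a version with paths in $\mathcal H_\kappa$.*
3. *There are $\eta>0$ and a random element $h$ of $\mathcal H_\kappa$ such that $P(f(x)=h(x))\ge\eta$ for almost every $x$.*

*The implication from 1 to 2 needs only Condition 1. Whether or not these statements hold, with probability one*
$$
\mu\{x: f(x)=g(x)\ \text{and}\ \kappa_{2p-1}(x,x)=\infty\}=0\quad\text{for all } g\in\mathcal H_\kappa. \tag{2}
$$

For white noise, the equivalence of statements 1 and 2 is an instance of nuclear dominance. The new assertions are the equivalence with statement 3, in which $h$ may depend arbitrarily on the path, and (2), which holds simultaneously for all $g$.

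**Brownian Bridge.** Let $\kappa(x,z)=\min(x,z)-xz$ on $[0,1]$ with Lebesgue measure. Then $\kappa_\theta(x,x)=2\sum_j(\pi j)^{-2\theta}\sin^2(\pi jx)$, which is infinite throughout $(0,1)$ when $\theta\le1/2$. For $p>3/4$ the paths lie in $\mathcal H_\kappa$. For $p\le3/4$, almost surely no function of $\mathcal H_\kappa$ agrees with the path on a set of positive measure.

**Matérn Kernels.** Let $\mathcal X\subset\mathbb R^d$ be bounded and open, with Lebesgue measure. Suppose $\mathcal H_\kappa$ is the restriction of the Sobolev space $H^s(\mathbb R^d)$, $s>d/2$, and put $\theta=d/(2s)$. The standard bound $\lambda_i=O(i^{-1/\theta})$ (see Steinwart, 2019) shows that $\kappa_{2p-1}$ is of trace class when $2p-1>\theta$.

For the other range we use the variational description of leverage scores, as in Pauwels et al. (2018). Every $g\in\mathcal H_\kappa$ equals its eigenfunction expansion pointwise, so Cauchy–Schwarz gives
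$$
g(x)^2\le \ell_t(x)\big(\|g\|^2+t\|g\|_{\mathcal H_\kappa}^2\big),\qquad \ell_t(x)=\sum_i\frac{\lambda_i}{\lambda_i+t}e_i(x)^2 .
$$
A smooth bump at $x$ of height one and width $t^{1/(2s)}$ yields $\ell_t(x)\ge ct^{-\theta}$ for $t\le1$. Hence
$$
\kappa_\theta(x,x)=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{\theta-1}\ell_t(x)\,dt=\infty .
$$
Thus the paths lie in $\mathcal H_\kappa$ if $p>\frac12+\frac d{4s}$. Otherwise, including at the endpoint, they almost surely agree with each function of $\mathcal H_\kappa$ only on a null set.

### 2.2 The Cost of Partial Agreement

Theorem 1 follows from a bound for Tikhonov regularization in which the loss is charged only on a set chosen after seeing the path.

**Theorem 2.** *Assume Conditions 1 and 2, and put $\psi(\eta)=\eta^3/(2\pi\mathrm e^3L^2)$. Let $A$ be a random set, let $\eta(x)=P(x\in A)$, and let $h$ be a random element of $\mathcal H_\kappa$. For every $\gamma>0$,*
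$$
\mathbb E\Big[\|h\|_{\mathcal H_\kappa}^2+\frac1\gamma\int_A(f-h)^2d\mu\Big]\ge\int_{\mathcal X}\psi(\eta(x))\sum_i\frac{\lambda_i^{2p}}{\lambda_i+\gamma}e_i(x)^2\,d\mu(x). \tag{3}
$$
*If $f=h$ on $A$, then*
$$
\mathbb E\|h\|_{\mathcal H_\kappa}^2\ge\int_{\mathcal X}\psi(\eta(x))\,\kappa_{2p-1}(x,x)\,d\mu(x), \tag{4}
$$
*where $0\cdot\infty=0$. For white noise, both inequalities hold with $\psi$ replaced by*
$$
\psi_0(\eta)=\sup_{s>0}\frac{\eta\log(1+s)-2H(\eta)}s,
$$
*which satisfies $\psi_0(\eta)\ge\mathrm e^{-3}\eta^3$ and $\psi_0(1)=1$.*

The constants do not depend on $\kappa$, $\mu$, $p$ or $\gamma$. The bound is sharp in two ways.

**Proposition 2.** *Let the noise be white.*

1. *For every kernel, (3) with $\psi_0$ is an equality when $A=\mathcal X$ and $h$ is the ridge fit.*
2. *For every summable non-increasing positive sequence $(\lambda_i)$, there is a kernel with these eigenvalues such that the following holds. For each prescribed function $\eta$, the bounds (3) and (4) are attained up to the factor $\mathrm e^3$.*

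### 2.3 A Finite-Sample Form

Take $\mu$ to be counting measure on $n$ points with kernel matrix $\mathbf K$. With white noise, the values of the IGP form a vector $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf K^{2p})$. Let $T\subset[n]$ be the indices retained by any data-dependent rule, such as an outlier filter. Minimizing the left side of (3) over $h$ gives
$$
\mathbb E\big[\mathbf y_T^\top(\mathbf K_{TT}+\gamma\mathbf I)^{-1}\mathbf y_T\big]\ge\sum_{i=1}^n\psi_0\big(P(i\in T)\big)\big[\mathbf K^{2p}(\mathbf K+\gamma\mathbf I)^{-1}\big]_{ii}.
$$
If each point is kept with probability at least $\eta$, at least the fraction $\mathrm e^{-3}\eta^3$ of the expected ridge objective remains, whatever the design.

### 2.4 General Gaussian Processes

Let $X$ be a centered GP with trace class covariance kernel $k$. For $B\in\mathcal B$, let $\tau_1(B)\ge\tau_2(B)\ge\cdots$ be the eigenvalues of $k$ on $\mathcal L^2(B,\mu)$, padded with zeros if necessary. We say that $X$ *meets* an RKHS $\mathcal H$ if, with positive probability, some $g\in\mathcal H$ satisfies $\mu\{x:X(x)=g(x)\}>0$.

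**Theorem 3.**

1. *Let $r$ be a kernel of trace class on $B$, with eigenvalues $\rho_j(B)$. Let $h$ be a random element of $\mathcal H_r$ with $P(X(x)=h(x))\ge\eta>0$ for almost every $x\in B$. Then, with $m=\lceil4\mathrm e^3/\eta^3\rceil$ and $0/0=0$,*
$$
\sum_j\frac{\tau_{mj}(B)}{\rho_j(B)}\le\mathbb E\|h\|_{\mathcal H_r}^2 .
$$
2. *The process $X$ meets some RKHS if and only if $\sum_j\sqrt{\tau_j(B)}<\infty$ for some $B$ of positive measure. In particular, it meets no RKHS if $k_{1/2}(x,x)=\infty$ almost everywhere.*
3. *If $k$ is strictly positive definite and every set of positive measure is infinite, then $X$ does not meet $\mathcal H_k$.*

The sufficiency in part 2 uses the power construction of Steinwart (2019). Steinwart (2024) derived summability of $\sqrt{\tau_j}$ from membership of the whole path in an RKHS. Part 2 derives it from agreement on a path-dependent set.

By the examples above, the Brownian bridge and Matérn GPs with $s\le d$ meet no RKHS. Neither does Brownian motion, for which $k_{1/2}(x,x)$ is a multiple of the divergent series $\sum_j(j-\frac12)^{-1}\sin^2((j-\frac12)\pi x)$.

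One might expect that meeting $\mathcal H_r$ always implies nuclear dominance on some fixed set of positive measure. This is false.

**Theorem 4.** *There are a compact metric probability space $(\mathcal X,\mu)$, a continuous kernel $r$, and a centered GP $X$ with continuous paths and $\mathcal H_k\subset\mathcal H_r$, with the following properties.*

1. *For each $\varepsilon>0$ there is a random element $h$ of $\mathcal H_r$ with $\mathbb E\|h\|_{\mathcal H_r}^2<\infty$ such that $P(X(x)\ne h(x))\le\varepsilon$ for every $x$, and $\mu\{X\ne h\}\le\varepsilon$ almost surely.*
2. *For each fixed $B$ of positive measure, almost surely no function of $\mathcal H_r$ equals $X$ almost everywhere on $B$.*

## 3 Theoretical Foundations and Proofs

We first bound the effect of choosing a subset of finitely many points after seeing the process. We then average this bound over a determinantal point process, which turns inverse Gram matrices into a resolvent. Integrating the resolvent produces the power kernel.

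### 3.1 Reproducing Kernel Hilbert Spaces and Measurability

We recall Mercer's theorem in the form given by Steinwart and Scovel (2012). For a trace class kernel $\kappa$, the natural map $\mathcal H_\kappa\to\mathcal L^2(\mu)$ is Hilbert–Schmidt. The functions $\sqrt{\lambda_i}e_i$ form an orthonormal basis of the orthogonal complement of its null space. Consequently each $h\in\mathcal H_\kappa$ satisfies
$$
h=\sum_i a_i\sqrt{\lambda_i}e_i\ \text{ in }\mathcal L^2(\mu),\qquad\sum_i a_i^2\le\|h\|_{\mathcal H_\kappa}^2. \tag{5}
$$
Also $\sum_i\lambda_ie_i(x)^2\le\kappa(x,x)$ everywhere, and $\kappa(x,z)=\sum_i\lambda_ie_i(x)e_i(z)$ for $x,z$ outside a null set.

In particular, $\phi(x)=(\lambda_i^pe_i(x))_i$ belongs to $\ell^2$ and $f(x)=\varphi(\phi(x))$. To obtain a jointly measurable version, truncate (1) at the first index after which the tail of $\phi(x)$ has norm at most $2^{-l}$. For each $x$ these truncations converge almost surely as $l\to\infty$. By Fubini's theorem, our statements do not depend on which jointly measurable version is used. Since $\mathbb E\|f\|^2\le b^2\sum_i\lambda_i^{2p}$, almost all paths are in $\mathcal L^2(\mu)$.

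Point evaluations generate the Borel $\sigma$-algebra of a separable RKHS, so a process with paths in such a space is a random element of it. The next lemma converts pathwise agreement into pointwise agreement.

**Lemma 1.** *Let $Y$ be a process, $\mathcal H$ an RKHS and $E\in\mathcal B$. The event that some $g\in\mathcal H$ satisfies $\mu\{x\in E:Y(x)=g(x)\}>0$ is measurable. If it has positive probability, there are a bounded random element $h$ of $\mathcal H$, a number $\eta>0$ and a set $B\subset E$ of positive measure such that $P(Y(x)=h(x))\ge\eta$ on $B$.*

*Proof.* The map $(x,g)\mapsto g(x)$ is jointly measurable. By Fubini's theorem,
$$
\Gamma=\{(\omega,g):\mu\{x\in E:Y(x,\omega)=g(x)\}>0\}
$$
is product measurable. A product measurable subset of a complete probability space times a Polish space has a measurable projection, and admits a measurable selection over that projection (Castaing and Valadier, 1977, Theorems III.22 and III.23).

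Take such a selection from $\Gamma$. Set it to zero off the projection and wherever its norm exceeds a large constant. The resulting $h$ satisfies
$$
\int_E P(Y(x)=h(x))\,d\mu(x)=\mathbb E\,\mu\{x\in E:Y(x)=h(x)\}>0,
$$
which gives $\eta$ and $B$. ∎

### 3.2 Selecting a Subset of Finitely Many Points

Let $k$ be a kernel and $\Lambda:(0,\infty)\to(0,\infty)$. We call a process $Y$ *$(k,\Lambda)$-spread* if the following holds. Whenever $k(\mathbf x,\mathbf x)$ is nonsingular, with lower triangular Cholesky factor $\mathbf R$, the vector $\mathbf Z=\mathbf R^{-1}Y(\mathbf x)$ satisfies
$$
\mathbb E\exp\Big(-\frac12\sum_i s_iZ_i^2\Big)\le\prod_i\Lambda(s_i)^{-1/2}\quad\text{for all } s_i>0. \tag{6}
$$
We need two cases.

- A centered GP with covariance $k$ is spread with $\Lambda(s)=1+s$, because $\mathbf Z$ is standard normal.
- Under Conditions 1 and 2, the IGP is spread with $k=\kappa_{2p}$ and $\Lambda(s)=s/(2\pi L^2)$. Indeed, $Z_i=\varphi(v_i)$, where the $v_i$ are the Gram–Schmidt orthonormalization of the $\phi(x_i)$. Integrating against the density bound gives (6).

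Define
$$
\psi_\Lambda(\eta)=\sup_{s>0}\frac{\eta\log\Lambda(s)-2H(\eta)}s .
$$
Then $\psi_\Lambda(0)=0$. Suppose $\Lambda(s)\ge s/(2\pi L^2)$ and $\eta>0$. Choosing $s=2\pi\mathrm e^3L^2/\eta^2$ and using $H(\eta)\le\eta\log(\mathrm e/\eta)$ makes the numerator at least $\eta$. Hence
$$
\psi_\Lambda(\eta)\ge\frac{\eta^3}{2\pi\mathrm e^3L^2}. \tag{7}
$$
For $\Lambda(s)=1+s$ we have $\psi_\Lambda=\psi_0$. In this case (7) gives $\psi_0(\eta)\ge\mathrm e^{-3}\eta^3$, and $\psi_0(1)=\sup_s s^{-1}\log(1+s)=1$.

The next proof starts from the familiar entropy bound on selection bias (see Russo and Zou, 2016). We apply it to every initial segment of the points, which allows a separate parameter $s_i$ at each point.

**Lemma 2.** *Let $Y$ be $(k,\Lambda)$-spread, let $\mathbf G=k(\mathbf x,\mathbf x)$ be nonsingular of size $n$, and put $\mathbf y=Y(\mathbf x)$. For every random $T\subset[n]$, with $\eta_i=P(i\in T)$,*
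$$
\mathbb E\big[\mathbf y_T^\top\mathbf G_{TT}^{-1}\mathbf y_T\big]\ge\sum_{i=1}^n\psi_\Lambda(\eta_i).
$$

*Proof.* We may assume the left side is finite. Fix $s_1,\dots,s_n>0$ and relabel the points so that $s_1\le\dots\le s_n$. For $S\subset[n]$, let $(Z_i^S)_{i\in S}$ be the vector in (6) for the points of $S$ in increasing order. Cholesky factors are triangular, so $Z_i^S=Z_i^{S\cap[m]}$ for $i\le m$. The left side equals $\sum_i d_i$, where $d_i=\mathbb E[1_{\{i\in T\}}(Z_i^T)^2]$.

For $m\le n$ and $S\subset[m]$, put $\pi_m(S)=\prod_{i\in S}\eta_i\prod_{i\in[m]\setminus S}(1-\eta_i)$ and
$$
W_m=\sum_{S\subset[m]}\pi_m(S)\prod_{i\in S}\Lambda(s_i)^{1/2}\exp\big(-\tfrac12s_i(Z_i^S)^2\big).
$$
The weights $\pi_m(S)$ sum to one, so (6) gives $\mathbb EW_m\le1$. Also $\mathbb E\log\pi_m(T\cap[m])=-\sum_{i\le m}H(\eta_i)$. Applying Jensen's inequality and keeping only the term $S=T\cap[m]$, we obtain
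$$
0\ge2\,\mathbb E\log W_m\ge\sum_{i\le m}\big(\eta_i\log\Lambda(s_i)-2H(\eta_i)-s_id_i\big).
$$
Write $b_i=(\eta_i\log\Lambda(s_i)-2H(\eta_i))/s_i$. We have shown that $F_m=\sum_{i\le m}s_i(d_i-b_i)\ge0$ for every $m$. Summation by parts, with $1/s_{n+1}=0$, gives
$$
\sum_{i=1}^n(d_i-b_i)=\sum_{m=1}^nF_m\Big(\frac1{s_m}-\frac1{s_{m+1}}\Big)\ge0 .
$$
The sum $\sum_i d_i$ does not depend on the labeling. We may therefore take the supremum over each $s_i$ separately. ∎

### 3.3 A Resolvent Inequality

Let $k$ be a trace class kernel with integral operator $\mathscr C$ and eigenpairs $(\tau_j,g_j)$. For $t>0$, put
$$
\Delta=\det(I+\mathscr C/t)=\prod_j(1+\tau_j/t),\qquad \ell_t(x)=\sum_j\frac{\tau_j}{\tau_j+t}g_j(x)^2 .
$$
Let $Q_t$ be the measure on $\bigsqcup_{n\ge0}\mathcal X^n$ with density $\det k(\mathbf x,\mathbf x)/(n!\,t^n\Delta)$ with respect to $\mu^n$. This is a determinantal point process (Macchi, 1975). For nonsingular matrices, the second assertion below holds with equality and is the implicit regularization identity of Mutný et al. (2020) and Fanuel et al. (2021). We prove the form we need.

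**Lemma 3.** *$Q_t$ is a probability measure. For measurable $w\ge0$ and every square integrable function $u$,*
$$
\int\sum_i w(x_i)\,dQ_t=\int w\,\ell_t\,d\mu,\qquad
\int u(\mathbf x)^\top k(\mathbf x,\mathbf x)^{-1}u(\mathbf x)\,dQ_t\le\langle u,(\mathscr C+t)^{-1}u\rangle .
$$

*Proof.* For a set $J$ of $n$ indices, write $D_J(\mathbf x)=\det(g_j(x_i))_{i\le n,\,j\in J}$. The Cauchy–Binet formula gives, for almost every $\mathbf x$,
$$
\det k(\mathbf x,\mathbf x)=\sum_{|J|=n}D_J(\mathbf x)^2\prod_{j\in J}\tau_j .
$$
Expanding the determinants and using orthonormality, we have for bounded $w$
$$
\frac1{n!}\int D_J^2\,d\mu^n=1,\qquad\frac1{n!}\int D_J^2\sum_i w(x_i)\,d\mu^n=\sum_{j\in J}\int wg_j^2\,d\mu .
$$
Multiply these identities by $\prod_{j\in J}(\tau_j/t)$ and sum over all finite $J$. The first gives
$$
\sum_{n\ge0}\frac1{n!\,t^n}\int\det k(\mathbf x,\mathbf x)\,d\mu^n=\det(I+\mathscr C/t), \tag{8}
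$$
so $Q_t$ has mass one. The second gives the formula for $w$, which extends to unbounded $w$ by monotone convergence.

Now apply (8) to the trace class kernel $k(x,z)+u(x)u(z)$. By multiplicativity of the Fredholm determinant, the right side becomes $\Delta\,(1+\langle u,(\mathscr C+t)^{-1}u\rangle)$. Where $k(\mathbf x,\mathbf x)$ is nonsingular, the new integrand is
$$
\det k(\mathbf x,\mathbf x)\,\big(1+u(\mathbf x)^\top k(\mathbf x,\mathbf x)^{-1}u(\mathbf x)\big).
$$
Elsewhere it is nonnegative. Dividing by $\Delta$ and subtracting one proves the inequality. ∎

**Lemma 4.** *Let $Y$ be $(k,\Lambda)$-spread, let $A$ be a random set, and put $\eta(x)=P(x\in A)$. Suppose a process $U$ has almost all paths in $\mathcal L^2(\mu)$ and equals $Y$ on $A$. Then for every $t>0$,*
$$
\mathbb E\langle U,(\mathscr C+t)^{-1}U\rangle\ge\int\psi_\Lambda(\eta(x))\,\ell_t(x)\,d\mu(x).
$$

*Proof.* Fix $\mathbf x$ with $\mathbf G=k(\mathbf x,\mathbf x)$ nonsingular, and let $T=\{i:x_i\in A\}$. For any vector $\mathbf u$,
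$$
\mathbf u^\top\mathbf G^{-1}\mathbf u=\max_{\mathbf a}\,(2\mathbf a^\top\mathbf u-\mathbf a^\top\mathbf G\mathbf a)\ge\mathbf u_T^\top\mathbf G_{TT}^{-1}\mathbf u_T ,
$$
as is seen by restricting the support of $\mathbf a$ to $T$. Since $U(\mathbf x)_T=Y(\mathbf x)_T$, Lemma 2 gives
$$
\mathbb E\big[U(\mathbf x)^\top\mathbf G^{-1}U(\mathbf x)\big]\ge\sum_i\psi_\Lambda(\eta(x_i)).
$$
Integrate against $Q_t$, and apply Tonelli's theorem and both parts of Lemma 3. ∎

### 3.4 Proof of Theorems

*Proof of Proposition 1.* Under the hypothesis, $\sum_i\lambda_i^{2p-1}\varphi_i^2<\infty$ almost surely. The series $\sum_i(\lambda_i^{p-1/2}\varphi_i)\sqrt{\lambda_i}e_i$ then converges in $\mathcal H_\kappa$, hence pointwise. At each $x$ its sum equals the quadratic mean limit $f(x)$ almost surely. The first special case follows from $\mathbb E\varphi_i^2\le b^2$. The second follows from Bessel's inequality, which bounds the sum in the hypothesis by $\lambda_1^{2p-1}\mathbb E\|\nu\|^2$. ∎

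*Proof of Theorem 2.* Put $w=1_A(f-h)$ and $U=h+w$, so that $U=f$ on $A$. Lemma 4 with $k=\kappa_{2p}$ gives
$$
\mathbb E\langle U,(\mathscr K^{2p}+t)^{-1}U\rangle\ge\int\psi_\Lambda(\eta)\sum_i\frac{\lambda_i^{2p}}{\lambda_i^{2p}+t}e_i^2\,d\mu . \tag{9}
$$
Let $\alpha=1/(2p)\in(0,1]$. There is a positive measure $\varrho$ on $(0,\infty)$ such that
$$
\frac1{u^\alpha+\gamma}=\int\frac{\varrho(dt)}{u+t}\quad\text{for all } u\ge0 .
$$
For $\alpha=1$ it is the point mass at $\gamma$. For $\alpha<1$, the formula of Kato (1960) gives it as
$$
\varrho(dt)=\frac{\sin\pi\alpha}{\pi}\,\frac{t^\alpha\,dt}{t^{2\alpha}+2\gamma t^\alpha\cos\pi\alpha+\gamma^2}.
$$
Integrating (9) against $\varrho$ yields
$$
\mathbb E\langle U,(\mathscr K+\gamma)^{-1}U\rangle\ge\int\psi_\Lambda(\eta)\sum_i\frac{\lambda_i^{2p}}{\lambda_i+\gamma}e_i^2\,d\mu .
$$

It remains to bound the left side. Expand $h$ as in (5), and write $w=\sum_i w_ie_i+w_\perp$ with $w_\perp$ in the null space of $\mathscr K$. Cauchy–Schwarz in each term gives
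$$
\langle U,(\mathscr K+\gamma)^{-1}U\rangle=\sum_i\frac{(a_i\sqrt{\lambda_i}+w_i)^2}{\lambda_i+\gamma}+\frac{\|w_\perp\|^2}\gamma\le\|h\|_{\mathcal H_\kappa}^2+\frac{\|w\|^2}\gamma .
$$
Together with (7), this proves (3). For white noise we may take $\Lambda(s)=1+s$, which gives $\psi_0$. If $f=h$ on $A$, letting $\gamma\downarrow0$ proves (4) by monotone convergence. ∎

*Proof of Theorem 1.* Statement 1 implies statement 2 by Proposition 1, and statement 2 implies statement 3 with $\eta=1$.

Assume statement 3. Choose $R$ with $P(\|h\|_{\mathcal H_\kappa}>R)\le\eta/2$, and replace $h$ by zero on that event. Inequality (4), with $A=\{f=h\}$, gives
$$
R^2\ge\psi(\eta/2)\sum_i\lambda_i^{2p-1},
$$
which proves statement 1.

Finally, suppose (2) fails with positive probability. Apply Lemma 1 with $E=\{x:\kappa_{2p-1}(x,x)=\infty\}$. It yields a bounded $h$ for which the right side of (4), with $A=\{f=h\}$, is infinite. This is a contradiction. ∎

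*Proof of Theorem 3.* **Part 1.** We work on $B$ and drop it from the notation. We may assume $\mathbb E\|h\|_{\mathcal H_r}^2<\infty$. On an enlarged probability space, take a centered Gaussian element $h'$ of $\mathcal H_r$ that is independent of $(X,h)$ and has the trace class covariance operator $\mathbb E[h\otimes h]$. Let $\mathscr C$ and $\mathscr D$ be the integral operators of $k$ and of the kernel $\mathbb E[h(x)h(z)]$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathscr D$.

The process $Y=X+h'$ is a centered GP with covariance operator $\mathscr C+\mathscr D$. The process $U=h+h'$ equals $Y$ wherever $X=h$, and its second moment operator is $2\mathscr D$. Lemma 4 gives
$$
2\operatorname{tr}\big[\mathscr D(\mathscr C+\mathscr D+t)^{-1}\big]\ge\mathrm e^{-3}\eta^3\operatorname{tr}\big[(\mathscr C+\mathscr D)(\mathscr C+\mathscr D+t)^{-1}\big].
$$
Since $(\mathscr C+\mathscr D+t)^{-1}\preceq(\mathscr D+t)^{-1}$, the trace on the left is at most $\sum_i\sigma_i/(\sigma_i+t)$. By the min–max principle, the trace on the right is at least $\sum_i\tau_i/(\tau_i+t)$. Using $\frac12\min(u,t)\le ut/(u+t)\le\min(u,t)$, we find
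$$
\sum_i\min(\tau_i,t)\le m\sum_i\min(\sigma_i,t)\le mnt+m\sum_{i>n}\sigma_i
$$
for all $n\ge0$ and $t>0$.

Taking $t=\tau_{mn+1}$ gives $\sum_{i>mn}\tau_i\le m\sum_{i>n}\sigma_i$, an inequality that is trivial if $\tau_{mn+1}=0$. Since the $\tau_i$ are non-increasing, it follows that
$$
\sum_{j>n}\tau_{mj}\le\sum_{i>n}\sigma_i .
$$
Let $a_j$ be the coefficients of $h$ in (5) for the kernel $r$. In the eigenbasis of $r$, the diagonal entries of $\mathscr D$ are $\rho_j\mathbb Ea_j^2$, and they sum to $\operatorname{tr}\mathscr D$. By Ky Fan's maximum principle, the first $n$ of them sum to at most $\sigma_1+\dots+\sigma_n$. Therefore
$$
\sum_{j>n}\tau_{mj}\le\sum_{j>n}\rho_j\,\mathbb Ea_j^2\qquad(n\ge0). \tag{10}
$$
In particular, $\rho_j=0$ forces $\tau_{mj}=0$. Multiply (10) by $1/\rho_{n+1}-1/\rho_n\ge0$, where $1/\rho_0=0$, and sum over those $n$ with $\rho_{n+1}>0$. The result is
$$
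\sum_j\frac{\tau_{mj}}{\rho_j}\le\sum_j\mathbb Ea_j^2\le\mathbb E\|h\|_{\mathcal H_r}^2 .
$$

**Part 2.** Suppose $X$ meets $\mathcal H_r$, and take $h,\eta,B$ from Lemma 1. Shrink $B$, keeping its measure positive, so that $r(x,x)$ is bounded on it. Part 1 and Cauchy–Schwarz give
$$
\Big(\sum_j\sqrt{\tau_{mj}(B)}\Big)^2\le\mathbb E\|h\|_{\mathcal H_r}^2\sum_j\rho_j(B)<\infty .
$$
By monotonicity of the eigenvalues, $\sum_j\sqrt{\tau_j(B)}<\infty$.

Conversely, suppose this sum is finite, and let $(\tau_j,g_j)$ be the eigenpairs on $B$. Then $\sum_j\sqrt{\tau_j}g_j(x)^2<\infty$ for almost every $x\in B$. Set all $g_j$ to zero at the remaining points of $\mathcal X$, and let $r(x,z)=\sum_j\sqrt{\tau_j}g_j(x)g_j(z)$. The Karhunen–Loève expansion gives $X=\sum_j\sqrt{\tau_j}\xi_jg_j$ in $\mathcal L^2(B)$ almost surely, with standard normal $\xi_j$. Since $\sum_j\sqrt{\tau_j}\xi_j^2<\infty$ almost surely, this series also converges in $\mathcal H_r$. Hence $X$ meets $\mathcal H_r$.

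For the last assertion, let $\mathscr C$ be the operator of $k$ on all of $\mathcal X$. Take an orthonormal basis $(v_j)$ of $\mathcal L^2(B)$ that diagonalizes the operator of $k$ on $B$, and extend its members by zero. Parseval's identity and Cauchy–Schwarz give
$$
\int_Bk_{1/2}(x,x)\,d\mu=\sum_j\langle v_j,\mathscr C^{1/2}v_j\rangle\le\sum_j\langle v_j,\mathscr Cv_j\rangle^{1/2}=\sum_j\sqrt{\tau_j(B)} .
$$

**Part 3.** Suppose $X$ meets $\mathcal H_k$, and take $h,\eta,B$ from Lemma 1. Lemma 4 on $B$, with $U=h$, and (5) give
$$
\mathbb E\|h\|_{\mathcal H_k}^2\ge\mathrm e^{-3}\eta^3\sum_j\frac{\tau_j(B)}{\tau_j(B)+t}.
$$
Letting $t\downarrow0$ shows that only finitely many $\tau_j(B)$ are positive. By Mercer's theorem, the Gram matrices of points of $B$ outside a null set have bounded rank. There are infinitely many such points, which contradicts strict positive definiteness. ∎

## 4 Sharpness of the Results

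### 4.1 Optimality of the Cubic Dependence

*Proof of Proposition 2.* The ridge fit is $h=\sum_i\lambda_i^{p+1}(\lambda_i+\gamma)^{-1}\varphi_ie_i$. For $A=\mathcal X$ its objective equals $\sum_i\lambda_i^{2p}\varphi_i^2/(\lambda_i+\gamma)$. Taking expectations proves part 1.

For part 2, let $\mathcal X=\mathbb N$, $\mu\{i\}=2^{-i}$ and $\kappa(i,j)=2^i\lambda_i1_{\{i=j\}}$, so that $e_i=2^{i/2}1_{\{i\}}$. Let $q$ be the quantile function of $|\varphi_1|$. It is convex, because the density of $|\varphi_1|$ is decreasing, and $q(0)=0$. Hence
$$
\mathbb E\big[\varphi_1^21_{\{|\varphi_1|\le q(\eta)\}}\big]=\eta\int_0^1q(\eta v)^2dv\le\eta^3\int_0^1q(v)^2dv=\eta^3 .
$$
Take $A=\{i:|\varphi_i|\le q(\eta(i))\}$, so that $P(i\in A)=\eta(i)$. Let $h$ consist of the terms of the ridge fit with $i\in A$. The left side of (3) is then at most
$$
\sum_i\eta(i)^3\frac{\lambda_i^{2p}}{\lambda_i+\gamma},
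$$
which is at most $\mathrm e^3$ times the right side. The same construction with $\gamma=0$ treats (4) whenever its right side is finite. ∎

### 4.2 Nuclear Dominance Is Not Robust

In the following construction, each block contains a Gaussian vector of high dimension. Changing one well-chosen value almost cancels this vector, whereas changing a value fixed in advance removes at most one dimension.

*Proof of Theorem 4.* **Construction.** For $n\ge1$, let $d_n=4^n$. Partition the unit sphere of $\mathbb R^{d_n}$ into $N_n$ nonempty Borel cells, each of diameter at most $2^{-n}$ and normalized measure at most $2/N_n$, with $N_n$ a multiple of $2^n$. To obtain such a partition, start from $c$ cells of the required diameter and choose $N_n\ge2c$. Cutting the cells into pieces of the required measure takes at most $N_n/2+c\le N_n$ pieces, and further cuts give exactly $N_n$.

Choose a vector $\mathbf u_a$ in each cell $a\in[N_n]$, and let $\mathbf D_n$ be the matrix with these columns. They span $\mathbb R^{d_n}$, since every unit vector is within $1/2$ of one of them. Let $\mathbf D_n^+$ be a right inverse, and put
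$$
M_n=2^{-n}N_n,\qquad c_n=(d_nM_n)^{-1/2},\qquad\delta_n=\frac{2^{-n}}{1+\|\mathbf D_n^+\|_{\mathrm{op}}}.
$$
Split $\mathbb N$ into consecutive blocks $J_n$ of size $M_n$. For $j\in J_n$, let $\mathcal X_j=\{0,1,\dots,N_n\}$, with mass $1/2$ at $0$ and mass $1/(2N_n)$ at each other point. Let $(\mathcal X,\mu)$ be the product of these spaces.

Consider sequences $y=(y_j)$ with $y_j\in\mathbb R^{N_n}$ for $j\in J_n$, and set $y_j(0)=0$. Those with $\sum_n\sum_{j\in J_n}2^{-j}\delta_n|y_j|<\infty$ form a Banach space $\mathcal Y$. For $y\in\mathcal Y$, define the continuous function
$$
g_y(x)=\sum_n\sum_{j\in J_n}2^{-j}\delta_n\,y_j(x_j).
$$
Evaluating at points with one nonzero coordinate shows that $y\mapsto g_y$ is injective. Let $\mathcal H_r$ consist of the $g_y$ for which
$$
\|g_y\|_{\mathcal H_r}^2=\sum_n\sum_{j\in J_n}\big(|\mathbf D_ny_j|^2+\delta_n^2|y_j|^2\big)<\infty .
$$
On its unit ball we have $\delta_n|y_j|\le1$, so the ball is uniformly bounded and equicontinuous. Thus $\mathcal H_r$ is an RKHS with continuous kernel.

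For $j\in J_n$, let $\xi_j$ be independent standard normal vectors in $\mathbb R^{d_n}$, and put $Y_j=c_n\mathbf D_n^+\xi_j$. Since $\mathbb E\,\delta_n|Y_j|\le1$, we have $Y\in\mathcal Y$ almost surely. So $X=g_Y$ is a centered GP with continuous paths. Its space $\mathcal H_k$ is the image of the square summable sequences under $\xi\mapsto g_Y$. For such sequences $\|g_Y\|_{\mathcal H_r}^2\le2\sum_j|\xi_j|^2$, so $\mathcal H_k\subset\mathcal H_r$.

**Part 1.** Fix $n_0$, and put $y_j=Y_j$ in the blocks with $n<n_0$. For $j\in J_n$ with $n\ge n_0$, let $a_j$ be the cell containing $\xi_j/|\xi_j|$. Obtain $y_j$ from $Y_j$ by subtracting $c_n|\xi_j|$ from coordinate $a_j$. Then
$$
|\mathbf D_ny_j|=c_n\big|\xi_j-|\xi_j|\mathbf u_{a_j}\big|\le2^{-n}c_n|\xi_j|,\qquad\delta_n|y_j|\le2^{-n}c_n|\xi_j| .
$$
Let $h=g_y$. Each block with $n\ge n_0$ contributes at most $2\cdot4^{-n}$ to $\mathbb E\|h\|_{\mathcal H_r}^2$, so this expectation is finite.

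If $h(x)\ne X(x)$, then $x_j=a_j$ for some modified $j$. For fixed $x$, this has probability at most $\sum_{n\ge n_0}2M_n/N_n=2^{2-n_0}$. For a fixed path, it has $\mu$-measure at most $\sum_{n\ge n_0}M_n/(2N_n)=2^{-n_0}$. Taking $n_0$ large proves part 1.

**Part 2.** Fix $B$ with $\mu(B)>0$. Let $\mathcal V$ be the closed subspace of those $v\in\mathcal Y$ for which $g_v=0$ almost everywhere on $B$. Put
$$
E_j=\{a:v_j(a)\ne0\text{ for some }v\in\mathcal V\}.
$$
By Baire's theorem, $\mathcal V$ is not a countable union of proper closed subspaces. Hence a single $v\in\mathcal V$ has $v_j(a)\ne0$ for all $j$ and all $a\in E_j$.

Under $\mu$, the function $g_v$ is a convergent sum of independent discrete random variables, and its law has an atom at zero. By a theorem of Lévy (1931), such a sum has an atom only if the product of the largest atoms of its terms is positive. The largest atom of term $j\in J_n$ is $1-|E_j|/(2N_n)$. It follows that $\sum_n\sum_{j\in J_n}|E_j|/N_n<\infty$. For all large $n$, therefore,
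$$
\sum_{j\in J_n}|E_j|\le N_n\le d_nM_n/2. \tag{11}
$$

Suppose $g_y\in\mathcal H_r$ equals a path of $X$ almost everywhere on $B$. Then $y-Y\in\mathcal V$, so $\mathbf D_ny_j-c_n\xi_j$ lies in the deterministic subspace $F_j=\operatorname{span}\{\mathbf u_a:a\in E_j\}$. Consequently
$$
\|g_y\|_{\mathcal H_r}^2\ge\sum_n c_n^2\sum_{j\in J_n}\operatorname{dist}(\xi_j,F_j)^2 .
$$
The right side does not depend on $y$. By (11), for large $n$ its $n$-th term is a scaled chi-squared variable with mean at least $1/2$ and variance at most $2\cdot4^{-n}$. Chebyshev's inequality and the Borel–Cantelli lemma show that almost surely these terms eventually exceed $1/4$. The series then diverges, so no such $g_y$ exists. ∎

## 5 Conclusions

The trace class condition of Tan and Mukherjee (2018) is unnecessary for square integrable inputs. For white noise, and for every noise satisfying Conditions 1 and 2, it is the exact threshold both for confinement to the RKHS and for agreement with a random RKHS function with any fixed positive probability at each point. The same method strengthens the known nonexistence results for Gaussian paths to path-dependent sets of positive measure, although nuclear dominance itself admits no such strengthening.

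Two questions remain open. For white noise, the best function $\psi$ in Theorem 2 lies between $\mathrm e^{-3}\eta^3$ and $\eta^3$, and we have not determined it exactly. Our results also do not describe the size of agreement sets of measure zero, as Angel et al. (2018) do for fractional Brownian motion.
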